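# Root-independence of ADMM over Hierarchical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hierarchical ADMM (hADMM) of Nguyen, Wei and Nghiem updates the nodes of a tree from the root downward, although the optimization problem singles out no root. This paper determines how much the root, and more generally the update order, can matter. For arbitrary convex costs and affine edge constraints, two runs whose roots are $h$ edges apart differ, at every iteration, by at most $52\sqrt h$ times the length of the first step. The factor $\sqrt h$ is optimal for every tree and every pair of roots. On a general network, two orders admit such a time-uniform bound if and only if they have the same number of forward edges around every cycle. As a consequence, hADMM inherits the contraction estimates of classical two-block ADMM on each instance, with an additive delay proportional to the depth. For quadratic costs, the two methods have identical spectra.

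## I. Introduction

The alternating direction method of multipliers (ADMM) minimizes an augmented Lagrangian one block at a time and then updates the multipliers [2]. With three or more blocks, it can diverge [3], and changing the update order can change its behavior substantially [4].

Tree networks suggest a particular order. The hADMM of [1] proceeds from the root to the leaves, and [1] proposes a semidefinite rate bound as a criterion for designing the hierarchy. However, each constraint involves the two ends of an edge symmetrically, so any node could serve as the root. One could also update all odd levels and then all even levels, which is ordinary two-block ADMM. Each choice uses one message per edge in each direction per iteration. We therefore ask: *can one root be much better than another, and does the top-down sweep gain anything over the two-block order?*

For linear systems, Young proved that all consistent orderings give the Gauss–Seidel method the same spectrum [5]. His argument is a diagonal similarity and depends on linearity. For ADMM, the closest published results concern two blocks. Their order can be exchanged when one cost is quadratic [6], and Douglas–Rachford splitting has a similar property under an affineness assumption [7]. Sequential ADMM on a graph goes back to [8], and the two-block order on bipartite graphs is used in [9]. Recent work constructs other splitting methods from trees and graphs [10], [11]. These papers do not compare the trajectories of different orders on a nonlinear multi-block problem.

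This paper gives a counterpart of Young's theorem for general convex problems. The **main contributions** are as follows:

- We bound the distance between the trajectories of any two orders on a tree, uniformly in time. No smoothness, strong convexity, or existence of a solution is required.
- We find the optimal dependence on the distance between two roots, and we characterize the pairs of orders on any network that admit a uniform bound.
- We transfer contraction estimates between orders on each individual problem. For quadratic costs, we show that the spectrum is independent of the order.

**Notation:** All norms are Euclidean. The symbols $\mathbb E$ and $\mathbb P$ denote expectation and probability, $\mathbf 1[\cdot]$ is an indicator, and $\mathrm i$ is the imaginary unit. For a sequence $u$, we write $\Delta u^k=u^k-u^{k-1}$ and $(Su)^k=u^{k-1}$.

## II. Problem Formulation and Related Literature

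### A. Optimization over a network

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with at least one edge. Consider

$$
\text{minimize}\ \sum_{i\in\mathcal V}f_i(x_i)\quad\text{s.t.}\quad A_{ei}x_i+A_{ej}x_j=c_e\in\mathbb R^{m_e},\quad e=\{i,j\}\in\mathcal E. \tag{1}
$$

When $\mathcal G$ is a tree, this is the hierarchical problem of [1].

### B. Update orders

Fix a penalty $\rho>0$ and a total order $\prec$ on $\mathcal V$. One iteration visits the nodes in this order. Each node minimizes the augmented Lagrangian over its own variable, with all other variables at their latest values. The multipliers are then updated by

$$
y_e^k=y_e^{k-1}+\rho\,(A_{ei}x_i^k+A_{ej}x_j^k-c_e). \tag{2}
$$

Only the relative order of adjacent nodes matters. On a rooted tree, placing parents before children gives hADMM. Placing odd levels before even levels gives two-block ADMM.

### C. Equivalent orders

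Two orders $\prec$ and $\prec'$ are called *equivalent* if there are integers $n_i$ such that

$$
n_i-n_j=\mathbf 1[i\prec j]-\mathbf 1[i\prec' j]\qquad\text{for all }\{i,j\}\in\mathcal E. \tag{3}
$$

We normalize $\min_i n_i=0$ and call $h=\max_i n_i$ the *separation* of the orders.

System (3) is solvable exactly when its right-hand side sums to zero around every cycle. This means that both orders have the same number of forward edges around each cycle. The relation is classical for graph orientations [12] and underlies consistent orderings [5].

On a tree of diameter $R$, all orders are equivalent and $h\le R$. Two cases are of particular interest:

- For hADMM with two different roots, $h$ is the distance between the roots.
- For hADMM on $D$ levels and the two-block order, $h=\lfloor (D-1)/2\rfloor$.

## III. Message Form of the Algorithm

We rewrite every order as a map on one common space. The variables are those of the operator form of the primal-dual method of multipliers (PDMM) [13]. Replacing $(A,c,y)$ by $(\sqrt\rho A,\sqrt\rho c,y/\sqrt\rho)$, we take $\rho=1$. Edge-dependent penalties can be absorbed in the same way.

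### A. Node maps

A *port* is a pair $(e,i)$ with $i\in e$. Let $\mathcal H$ be the space with one component in $\mathbb R^{m_e}$ for each port. For $w\in\mathcal H$, let $w_i$ collect the components at node $i$. Put $a_{ei}(x)=A_{ei}x-c_e/2$, and stack these into $a_i(x)$. Define

$$
N_i(w_i)=w_i+2a_i(\hat x),\qquad \hat x\in\arg\min_x\ f_i(x)+\tfrac12\|w_i+a_i(x)\|^2. \tag{4}
$$

We assume throughout that the $f_i$ are closed, proper and convex, and that these minima are attained.

Let $a,a'$ be the values of $a_i(\hat x)$ for two inputs $w,w'$. The optimality conditions and the monotonicity of $\partial f_i$ give

$$
\|w-w'\|^2-\|N_i(w)-N_i(w')\|^2=-4\langle w+a-w'-a',\,a-a'\rangle\ge0 .
$$

Thus $N_i$ is single-valued and nonexpansive. Let $N:\mathcal H\to\mathcal H$ apply $N_i$ at every node.

### B. Edge relations

For $e=\{i,j\}$ with $i\prec j$, write $a^k_{ej}=a_{ej}(x_j^k)$. Define the *state* $s^k\in\mathcal H$ by

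$$
s^k_{ei}=\alpha_e^k:=y_e^k+a_{ej}^k,\qquad s^k_{ej}=\beta_e^k:=y_e^k-a_{ej}^k .
$$

In iteration $k$, node $i$ solves (4) with input $y_e^{k-1}+a_{ej}^{k-1}$ on this edge. Node $j$ uses the input $y_e^{k-1}+a_{ei}^k$. By (2), the inputs $w^k$ and outputs $v^k=N(w^k)$ satisfy

$$
w_{ei}^k=\alpha_e^{k-1},\qquad v_{ei}^k=2\beta_e^k-\beta_e^{k-1},\qquad w_{ej}^k=\beta_e^k,\qquad v_{ej}^k=\alpha_e^k. \tag{5}
$$

Solving $v^k=N(w^k)$ node by node defines a map $T:s^{k-1}\mapsto s^k$ on all of $\mathcal H$. We write $T'$ for the map of $\prec'$.

Let $P$ exchange the two ports of every edge. The fixed-point set $\mathcal F=\{s:Ps=N(s)\}$ does not depend on the order. It consists of the states of the KKT points of (1).

For an arbitrary sequence in $\mathcal H$, we call the sequences $w,v$ defined by (5) its *signals* under $\prec$. They depend linearly on the sequence.

**Lemma 1.** *Every sequence and its signals satisfy*

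$$
\|s^k\|^2+2\|\Delta\beta^k\|^2=\|s^{k-1}\|^2+\|v^k\|^2-\|w^k\|^2. \tag{6}
$$

*Consequently, $T$ is nonexpansive, and $\|\Delta s^k\|$ is nonincreasing along its trajectories.*

*Proof.* Insert $\|2b-b'\|^2=2\|b\|^2-\|b'\|^2+2\|b-b'\|^2$ into (5) to obtain (6). Then apply (6) to the difference of two trajectories and use the nonexpansiveness of $N$. ∎

For $s^\star\in\mathcal F$, the quantity $\frac12\|s^k-s^\star\|^2$ is the Lyapunov function $V^k$ of [1], and (6) contains the descent inequality proved there.

## IV. Analysis of Update Orders

We consider three scenarios, whose results are listed in Table I.

**Scenario 1.** The costs are closed, proper and convex, and the minima in (4) are attained.

**Scenario 2.** Scenario 1 holds, $\mathcal G$ is a tree of diameter $R$, and $\mathcal F\neq\emptyset$.

**Scenario 3.** Scenario 1 holds and the costs are quadratic.

The rank assumptions and the strong convexity assumptions of [1] each imply the attainment required in Scenario 1.

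**Table I.** Scenarios and results.

| Scenario | Result |
|---|---|
| 1: convex costs | Theorems 1 and 2: uniform closeness of trajectories, and its sharpness |
| 2: solvable problem on a tree | Theorem 3: transfer of contraction estimates |
| 3: quadratic costs | Theorem 4: equality of spectra |

### A. Distance between trajectories

**Theorem 1.** *Under Scenario 1, let $\prec$ and $\prec'$ be equivalent orders with separation $h$. For every $s\in\mathcal H$,*

$$
\sup_{k\ge0}\ \|T^ks-T'^ks\|\ \le\ 52\sqrt h\ \|Ts-s\|. \tag{7}
$$

*Proof.* See Appendix A. ∎

The bound does not grow with the number of iterations or with the conditioning of the problem. The network enters only through $h$. The next theorem shows that neither $\sqrt h$ nor the equivalence assumption can be improved.

**Theorem 2.**

*(i) For every tree and every two roots at distance $h\ge1$, there are a problem satisfying Scenario 3 and a state $s\notin\mathcal F$ for which the two hADMM maps satisfy*

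$$
\sup_k\|T^ks-T'^ks\|\ge\frac{\sqrt h}{30}\,\|Ts-s\|.
$$

*(ii) If two orders on $\mathcal G$ are not equivalent, the ratio $\sup_k\|T^ks-T'^ks\|/\|Ts-s\|$ is unbounded over problems on $\mathcal G$, even with zero costs.*

*Hence all pairs of orders on $\mathcal G$ admit a bound of the form (7) if and only if $\mathcal G$ is a tree.*

*Proof.* Parts (i) and (ii) are proved in Section V. A cycle of length $q\ge3$ has $q-1$ forward edges under one order and a single forward edge under the reverse order. This gives the last statement. ∎

**Remark 1.** A pair $(x^0,y^0)$ satisfying the edge constraints gives the same initial state for every order. Otherwise, the initial states differ by at most $\sqrt2$ times the primal residual, and this amount is added to (7) by nonexpansiveness.

The original variables are recovered from $y_e^k=(\alpha_e^k+\beta_e^k)/2$, $a_{ej}^k=(\alpha_e^k-\beta_e^k)/2$ and $a_{ei}^k=\Delta y_e^k-a_{ej}^k$. Thus, with another absolute constant, (7) also bounds the differences between the multipliers and between the vectors $A_{ei}x_i^k$ for $k\geq1$.

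### B. Convergence rates

Under Scenario 2, let $\mathcal B$ be $\mathcal H$ or a closed ball centered at a point of $\mathcal F$. By Lemma 1, every order maps $\mathcal B$ into itself. Let $\phi_\prec(k)$ be the least constant such that

$$
\operatorname{dist}(T^ks,\mathcal F)\le\phi_\prec(k)\operatorname{dist}(s,\mathcal F)\qquad\text{for all }s\in\mathcal B .
$$

This is the exact $k$-step contraction factor of the given problem.

**Theorem 3.** *Under Scenario 2, any two orders satisfy*

$$
\phi_\prec(k+2R+t)\ \le\ \phi_{\prec'}(k)+74\sqrt{h/t}\qquad(k\ge0,\ t\ge1). \tag{8}
$$

*In particular:*

*(i) If $\phi_{\prec'}(k)\le\frac14$, then $\phi_\prec(k+CR)\le\frac12$ for an absolute constant $C$. Thus one order converges linearly, uniformly on $\mathcal B$, if and only if all orders do.*

*(ii) Suppose $\phi_{\prec'}(k)\le Me^{-\gamma k}$ for all $k$, where $M\ge1$ and $\gamma>0$. If $\epsilon:=74\sqrt{\gamma R}<\frac12$, then*

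$$
\limsup_{k\to\infty}\phi_\prec(k)^{1/k}\le e^{-\gamma'},\qquad \gamma'=\gamma\,\frac{\ln(1/(2\epsilon))}{\ln(M/\epsilon)+2}.
$$

*For fixed $M$, the ratio $\gamma'/\gamma$ tends to $1$ as $\gamma R\to0$.*

*Proof.* See Appendix B. ∎

**Remark 2.** Take one of the orders to be the two-block order. Any bound on its factor $\phi$, such as those obtained from [15] when its hypotheses hold, passes to hADMM with a delay of $O(D)$ iterations per halving. The converse transfer holds as well. On ill-conditioned problems, the top-down sweep therefore gives neither a gain nor a loss in the sense of Theorem 3(ii).

Under Scenario 3, the maps $N$ and $T$ are affine. Denote their linear parts by $\mathsf N$ and $\mathsf T$, and put $m=\sum_e m_e$. The matrix $P\mathsf N$ is the iteration matrix of synchronous PDMM [13].

**Theorem 4.** *Under Scenario 3, equivalent orders give matrices $\mathsf T$ with the same characteristic polynomial. On a tree, the eigenvalues of $P\mathsf N$ can be listed as $\pm\mu_1,\dots,\pm\mu_m$. For every order, the eigenvalues of $\mathsf T$ are then $0$, repeated $m$ times, and*

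$$
\frac{1+\mu_1^2}{2},\ \dots,\ \frac{1+\mu_m^2}{2}.
$$

*Proof.* See Appendix C. ∎

**Remark 3.** Different trees can have different rates, as observed in [1]. For a fixed quadratic problem, Theorem 4 shows that moving the root leaves the asymptotic convergence factor exactly unchanged.

## V. Examples

Two examples, solved in closed form, prove Theorem 2. On unused edges we set the constraint data and the initial state to zero, so the state there remains zero. Unused nodes have zero cost.

### A. Two roots on a tree

Label the path between the roots $0,1,\dots,h$, and impose $x_{t-1}-x_t=0$ on its edges, with scalar variables. Let $f_0(x)=f_h(x)=x^2/2$, and let the other costs vanish. By (4), the two endpoints output zero, and each interior node exchanges its two inputs.

Let $u_t$ be the state at port $(\{t-1,t\},t-1)$, and put $u_t=0$ for $t>h$. Initialize all other ports at zero, where they remain. With root $0$ and root $h$, respectively, (5) becomes

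$$
u_t^k=u_{t+1}^{k-1},\qquad 2\tilde u_t^k-\tilde u_t^{k-1}=\tilde u_{t+1}^k .
$$

The first recursion is a shift. The second is a convolution with the distribution $2^{-l-1}$, $l\ge0$. Young's convolution inequality and Parseval's identity give

$$
\|\tilde u^k\|^2\le\frac{\|u^0\|_1^2}{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{(5-4\cos\omega)^k}
\le\frac{\|u^0\|_1^2}{2\pi}\int_{\mathbb R}\frac{d\omega}{1+8k\omega^2/\pi^2}
\le\frac{0.56\,\|u^0\|_1^2}{\sqrt k}.
$$

For $h\ge7$, choose

$$
k=\lceil h/2\rceil,\qquad p=\lfloor\sqrt k/2\rfloor\ge\sqrt k/4,\qquad u_t^0=\max\{0,\ p-|t-(h+1-p)|\}.
$$

Then $\|u^0\|_1=p^2$, $\|u^0\|^2\ge\frac23p^3$ and $\|u^1-u^0\|^2\le2p$. Since $k+2p-1\le h$, the shifted profile remains on the path, so $\|u^k\|=\|u^0\|$. Also, $\|\tilde u^k\|^2\le0.28p^3$. Hence

$$
\frac{\|u^k-\tilde u^k\|}{\|u^1-u^0\|}\ge\frac{\sqrt{2/3}-\sqrt{0.28}}{\sqrt2}\,p\ge\frac p5\ge\frac{\sqrt h}{30}.
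$$

For $h\le6$, take $p=k=1$. Then $u_h^1=0$ and $\tilde u_h^1=\frac12$, so the ratio is at least $1/(2\sqrt2)$. This proves Theorem 2(i).

### B. Inequivalent orders on a cycle

Choose a cycle with nodes $t\in\mathbb Z/q\mathbb Z$ on which the orders have $p$ and $p'\ne p$ forward edges. Take $x_t\in\mathbb C\cong\mathbb R^2$, zero costs, and the constraints $e^{\mathrm i\theta}x_t-x_{t+1}=0$. By (4), node $t$ sends toward $t+1$ its input from $t-1$, multiplied by $e^{\mathrm i\theta}$.

We seek a trajectory supported on the ports $(\{t-1,t\},t)$, with inputs $\lambda^k b_t$. By (5),

$$
(2-\lambda^{-1})\,b_{t+1}=e^{\mathrm i\theta}b_t\quad\text{if }t\prec t+1,\qquad \lambda b_{t+1}=e^{\mathrm i\theta}b_t\quad\text{otherwise}.
$$

These equations are consistent when $(2-\lambda^{-1})^p\lambda^{q-p}=e^{\mathrm iq\theta}$. Since $\ln(2-e^{-z})=z-z^2+O(z^3)$, the implicit function theorem gives a solution

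$$
\lambda=\exp\!\big(\mathrm i\theta-(p/q)\theta^2+O(\theta^3)\big)\qquad(\theta\to0).
$$

Let $s$ equal $1$ on these ports and $0$ elsewhere. The eigenvector just constructed, normalized by $b_0=1$, is $s+O(\theta)$. Since $T$ is linear and nonexpansive, $T^ks=\lambda^ks+O(\theta)$ uniformly in $k$. The same holds for $T'$, with $p'$ in place of $p$.

Thus $\|Ts-s\|=O(\theta)$. At $k=\lfloor\theta^{-2}\rfloor$, however,

$$
\|T^ks-T'^ks\|\ge\sqrt q\,\big|e^{-p/q}-e^{-p'/q}\big|-o(1).
$$

Letting $\theta\to0$ proves Theorem 2(ii).

## VI. Conclusion

On every convex problem over a tree, changing the root of hADMM moves the whole trajectory by at most $O(\sqrt h)$ initial step lengths, and this dependence is optimal. Trees are the only connected networks on which all orders are interchangeable in this sense. The numerical constants have not been optimized. The analysis concerns the standard dual update (2), and relaxed or asynchronous updates are left for future work.

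## Appendix A: Proof of Theorem 1

The proof replaces Young's diagonal similarity by an average over time, with a different averaging kernel at each node. The averaged trajectory of $\prec$ satisfies the edge relations of $\prec'$ exactly. It satisfies the node relations up to an error that is summable over all time. The use of a covariance to measure this error follows the transportation formula for monotone operators [14].

If $h=0$, then $T=T'$. Assume $h\ge1$ and put $\delta=\|Ts-s\|$. Define

$$
s^k=T^{\max(k,0)}s\quad(k\in\mathbb Z),\qquad \tilde s^k=T'^ks\quad(k\ge0).
$$

Let $(w,v)$ and $(\tilde w,\tilde v)$ be their signals under $\prec$ and $\prec'$, respectively. By Lemma 1, $\|\Delta s^k\|\le\delta$ for all $k\in\mathbb Z$.

The signals $w^k,v^k$ are constant for $k\le0$. With $d=v^0-N(w^0)$, we have

$$
v^k=N(w^k)+\mathbf 1[k\le0]\,d,\qquad \|d\|\le\|v^1-v^0\|+\|w^1-w^0\|\le3\delta. \tag{9}
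$$

Let $g$ have distribution $\mathbb P(g=l)=2^{-l-1}$ for $l\ge0$. Let $\xi_n$ be the sum of $n$ independent copies of $1-g$. It has mean $0$ and variance $2n$. Let $\xi_n'$ be an independent copy, and put $Z_n=\xi_n-\xi_n'$ and $\kappa_l=2h/(2h+l^2)$.

**Lemma 2.** *For $0\le n\le h$ and $l\ge0$, both $\mathbb P(\xi_n\ge l)$ and $\mathbb P(\xi_n\le-l)$ are at most $\kappa_l$. Moreover,*

$$
\sum_{l\ge1}\kappa_l\le\pi\sqrt{h/2},\qquad \sum_{l\ge1}l^2\max_{n\le h}\mathbb P(|Z_n|=l)\le32h .
$$

*Proof.* The tail bounds are Cantelli's inequality. The first sum is bounded by the corresponding integral.

The steps of $Z_n$ have distribution $\frac13 2^{-|l|}$, so $Z_n$ is symmetric and unimodal, with variance $4n$. The interval $(l/2,l]$ contains at least $l/2$ integers. Therefore

$$
\mathbb P(|Z_n|=l)\le\frac2l\,\mathbb P(|Z_n|>l/2)\le\frac4l\,\mathbb P(|Z_h|>l/2).
$$

The last inequality holds because $Z_h-Z_n$ can be taken symmetric and independent of $Z_n$. The second sum is consequently at most

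$$
4\sum_{l\geq1} l\,\mathbb P(2|Z_h|>l)\le2\,\mathbb E(2Z_h)^2=32h. \qquad ∎
$$

For $k,k'\in\mathbb Z$ and $l\ge0$, define

$$
Q_i(k,k')=\|w_i^k-w_i^{k'}\|^2-\|N_i(w_i^k)-N_i(w_i^{k'})\|^2\ge0,\qquad \Gamma_i(l)=\sum_{k\in\mathbb Z}Q_i(k+l,k).
$$

**Lemma 3.** *For every $l\ge1$, $\sum_i\Gamma_i(l)\le12\,l^2\delta^2$.*

*Proof.* The sequence $s^{k+l}-s^k$ vanishes for $k\le-l$. Applying (6) to it and summing gives, for every $k_1\ge1$,

$$
\sum_{k=1-l}^{k_1}\big(\|w^{k+l}-w^k\|^2-\|v^{k+l}-v^k\|^2\big)\le0 .
$$

For $k\ge1$, the summand equals $\sum_iQ_i(k+l,k)$. For $1-l\le k\le0$, (9) shows that $\sum_iQ_i(k+l,k)$ exceeds the summand by at most $2\|d\|\,\|v^{k+l}-v^0\|$.

By (5), for $r\ge1$,

$$
\|v^r-v^0\|\le\|s^r-s^0\|+\|\Delta\beta^r\|\le(r+1)\delta.
$$

Letting $k_1\to\infty$ gives

$$
\sum_i\Gamma_i(l)\le6\delta^2\sum_{r=1}^l(r+1)=3l(l+3)\delta^2\le12\,l^2\delta^2. \qquad ∎
$$

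**Step 1: Averaging changes the order.** Consider sequences that are constant for all sufficiently negative indices. On these, the operator $(Ku)^k=\mathbb E\,u^{k+1-g}$ commutes with $S$ and satisfies

$$
KS(2-S)=I,\qquad (K^nu)^k=\mathbb E\,u^{k+\xi_n}.
$$

With the integers $n_i$ from (3), put $\bar w_i=K^{n_i}w_i$ and $\bar v_i=K^{n_i}v_i$. We construct a sequence $\bar s$ whose signals under $\prec'$ are $(\bar w,\bar v)$.

Let $e=\{i,j\}$ with $i\prec j$. If also $i\prec'j$, then $n_i=n_j$, and we apply $K^{n_i}$ to both components of the state on $e$.

If $j\prec'i$, then $n_i=n_j+1$, and we set

$$
\bar s_{ei}=SK^{n_i}\alpha_e,\qquad \bar s_{ej}=S^{-1}K^{n_j}\beta_e .
$$

Using (5) and $KS(2-S)=I$, we obtain

$$
\bar w_{ej}=S\bar s_{ej},\qquad \bar v_{ej}=(2-S)\bar s_{ei},\qquad \bar w_{ei}=\bar s_{ei},\qquad \bar v_{ei}=\bar s_{ej}.
$$

These are exactly the relations (5) with $j$ preceding $i$.

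**Step 2: Averaging moves the state little.** Each component of $\bar s^k$ is the expectation of the same component of $s^{k+\eta}$. Here $\eta=\xi_n+\iota$, where $n\le h$ and $\iota\in\{-1,0,1\}$ depend on the port. Write

$$
s^{k+\eta}-s^k=\sum_{l\ge1}\mathbf 1[\eta\ge l]\,\Delta s^{k+l}-\sum_{l\ge1}\mathbf 1[\eta\le-l]\,\Delta s^{k-l+1}.
$$

At every port, each of the two events indexed by $l$ has probability at most $\kappa_{l-1}$. The triangle inequality in $\mathcal H$ and Lemma 2 give

$$
\|\bar s^k-s^k\|\le2\delta\sum_{l\ge0}\kappa_l\le(2+\pi\sqrt{2h})\,\delta\le6.45\sqrt h\,\delta. \tag{10}
$$

**Step 3: The node errors are summable.** Fix $k\ge1$ and a node $i$. Abbreviate $\xi=\xi_{n_i}$ and $\xi'=\xi'_{n_i}$, and put

$$
\hat v_i^k=\mathbb E\,N_i(w_i^{k+\xi}),\qquad \varepsilon_i^k=\tfrac12\,\mathbb E\,Q_i(k+\xi,k+\xi')\ge0 .
$$

Since $\tilde v_i^k=N_i(\tilde w_i^k)$, nonexpansiveness gives

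$$
\mathbb E\|N_i(w_i^{k+\xi})-\tilde v_i^k\|^2\le\mathbb E\|w_i^{k+\xi}-\tilde w_i^k\|^2 .
$$

Split each side into its squared mean and its variance. The variance on the right minus the variance on the left equals $\varepsilon_i^k$. Hence

$$
\|\hat v_i^k-\tilde v_i^k\|^2\le\|\bar w_i^k-\tilde w_i^k\|^2+\varepsilon_i^k. \tag{11}
$$

All terms $Q_i$ are nonnegative, so we may extend the sum over $k$ to $\mathbb Z$ and exchange it with the expectation. Lemmas 2 and 3 then yield

$$
\sum_{k\ge1}\sum_i\varepsilon_i^k\le\frac12\sum_i\mathbb E\,\Gamma_i(|Z_{n_i}|)\le\frac12\sum_{l\ge1}\max_{n\le h}\mathbb P(|Z_n|=l)\sum_i\Gamma_i(l)\le192\,h\delta^2. \tag{12}
$$

Finally, (9) gives $\bar v_i^k-\hat v_i^k=\mathbb P(\xi\le-k)\,d_i$. Therefore

$$
\|\bar v^k-\hat v^k\|\le3\delta\kappa_k. \tag{13}
$$

**Step 4: Comparison with the second trajectory.** Put $u^k=\bar s^k-\tilde s^k$ and $U_r=\max_{0\le k\le r}\|u^k\|$. By Step 1, the signals of $u$ under $\prec'$ are $\bar w-\tilde w$ and $\bar v-\tilde v$.

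For $1\le k\le r$, (5) gives

$$
\|\bar v^k-\tilde v^k\|\le2\|u^k\|+\|u^{k-1}\|\le3U_r.
$$

Together with (11) and (13), this implies

$$
\begin{aligned}
\|\bar v^k-\tilde v^k\|^2&\le\|\hat v^k-\tilde v^k\|^2+2\|\bar v^k-\hat v^k\|\,\|\bar v^k-\tilde v^k\|\\
&\le\|\bar w^k-\tilde w^k\|^2+\sum_i\varepsilon_i^k+18\,\delta\kappa_kU_r .
\end{aligned}
$$

Apply (6) to $u$ under $\prec'$ and sum over $k$. Since $u^0=\bar s^0-s^0$, (10), (12) and Lemma 2 give

$$
U_r^2\le(6.45^2+192)\,h\delta^2+18\pi\sqrt{h/2}\;\delta U_r\le234\,h\delta^2+40\sqrt h\,\delta U_r .
$$

Thus $U_r\le45.2\sqrt h\,\delta$ for every $r$. Adding (10) proves (7). ∎

## Appendix B: Proof of Theorem 3

We first bound the step length for an arbitrary order on a tree.

**Lemma 4.** *Under Scenario 2, every trajectory satisfies*

$$
\sum_{k\ge2R}\|\Delta s^k\|^2\le2\operatorname{dist}(s^0,\mathcal F)^2.
$$

*Proof.* Put $X_e^k=\|\Delta\alpha_e^k\|^2$ and $Y_e^k=\|\Delta\beta_e^k\|^2$. Applying (6) to $s^k-s^\star$ for $s^\star\in\mathcal F$ gives

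$$
2\sum_{k\ge1}\sum_eY_e^k\le\operatorname{dist}(s^0,\mathcal F)^2. \tag{14}
$$

Since $\mathcal G$ is a tree, there are levels $\ell_i\in\{0,\dots,R\}$ with $\ell_j=\ell_i+1$ on every edge with $i\prec j$. Choose a finitely supported function $\psi:\mathbb Z\to[0,1]$ such that:

- $\psi(t)=0$ for $t\le R+1$;
- $\psi(t+1)-\psi(t)\le1/R$ for all $t$;
- $\psi(t)=1$ for $2R+1\le t\le t_1$, where $t_1$ is arbitrarily large.

For $k\ge2$, nonexpansiveness gives $\|\Delta w_i^k\|^2-\|\Delta v_i^k\|^2\ge0$. Multiply this by $\chi_i^k=\ell_i\psi(k+\ell_i)$, which vanishes for $k\le1$, and sum over $i$ and $k$.

On an edge with $i\prec j$, (5) gives $\|\Delta v_{ei}^k\|^2\ge2Y_e^k-Y_e^{k-1}$. Collecting terms by edge, we obtain

$$
0\le\sum_{k\ge1}\sum_e\Big[(\chi_i^{k+1}-\chi_j^k)X_e^k+(\chi_i^{k+1}-2\chi_i^k+\chi_j^k)Y_e^k\Big].
$$

The coefficient of $X_e^k$ is $-\psi(k+\ell_j)$. The coefficient of $Y_e^k$ is

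$$
\psi(k+\ell_j)+2\ell_i\big[\psi(k+\ell_i+1)-\psi(k+\ell_i)\big]\le3 .
$$

Letting $t_1\to\infty$ gives $\sum_{k\ge2R}\sum_eX_e^k\le3\sum_{k\ge1}\sum_eY_e^k$. The claim follows from (14). ∎

Let $s\in\mathcal B$ and $z=T^{2R+t}s$. Step lengths are nonincreasing, so Lemma 4 gives

$$
\|Tz-z\|\le\sqrt{2/t}\ \operatorname{dist}(s,\mathcal F).
$$

Also, $z\in\mathcal B$ and $\operatorname{dist}(z,\mathcal F)\le\operatorname{dist}(s,\mathcal F)$. By Theorem 1,

$$
\begin{aligned}
\operatorname{dist}(T^kz,\mathcal F)&\le\operatorname{dist}(T'^kz,\mathcal F)+52\sqrt h\,\|Tz-z\|\\
&\le\big(\phi_{\prec'}(k)+74\sqrt{h/t}\big)\operatorname{dist}(s,\mathcal F).
\end{aligned}
$$

This proves (8).

The function $\phi_\prec$ is nonincreasing and submultiplicative, and $h\le R$. Part (i) follows by taking $t=296^2R$.

For (ii), take $t=\lceil1/\gamma\rceil$ and $k=\lceil\gamma^{-1}\ln(M/\epsilon)\rceil$. Then $\phi_\prec(k+2R+t)\le2\epsilon$. Since $\epsilon<\frac12$ implies $2R+2\le1/\gamma$, we have

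$$
k+2R+t\le\gamma^{-1}\big(\ln(M/\epsilon)+2\big).
$$

Submultiplicativity gives the stated rate. ∎

## Appendix C: Proof of Theorem 4

Replacing the delay $S$ in (5) by a complex number $z$ defines matrices $W(z)$ and $V(z)$, affine in $z$, that map states to signals. The definition of $\mathsf T$ gives

$$
V(z)-\mathsf NW(z)=\big(V(0)-\mathsf NW(0)\big)(I-z\mathsf T).
$$

The first factor on the right is invertible. Indeed, $V(0)$ is invertible, $\|\mathsf N\|\le1$, and $\|W(0)s\|\le\frac12\|V(0)s\|$.

Moreover, $\det V(z)=\pm(2-z)^m$. Therefore $\det(I-z\mathsf T)$ is a constant multiple of

$$
(2-z)^m\det\big(I-G(z)\mathsf N\big),\qquad G=WV^{-1}. \tag{15}
$$

The constant is determined by the value $1$ at $z=0$. On an edge with $i\prec j$, the matrix $G$ acts by $w_{ei}=z\,v_{ej}$ and $w_{ej}=v_{ei}/(2-z)$.

For $z\ne0,2$, let $\Phi$ multiply all ports of node $i$ by $(z(2-z))^{-n_i}$. It commutes with $\mathsf N$. By (3), $\Phi G\Phi^{-1}$ is the matrix $G$ of the order $\prec'$. Thus (15) is the same for both orders, which proves the first statement.

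On a tree, use the levels $\ell_i$ from Appendix B. Conjugation by the node factors $(-1)^{\ell_i}$ changes $P\mathsf N$ into $-P\mathsf N$. Its $2m$ eigenvalues therefore occur in pairs $\pm\mu_r$.

Choose $\theta$ with $\theta^2=z(2-z)$. Conjugation by the node factors $\theta^{\ell_i}$ changes $G$ into $(z/\theta)P$ and fixes $\mathsf N$. Hence

$$
\det(I-z\mathsf T)=\Big(1-\frac z2\Big)^m\prod_{r=1}^m\Big(1-\frac{z\mu_r^2}{2-z}\Big)=\prod_{r=1}^m\Big(1-z\,\frac{1+\mu_r^2}{2}\Big).
$$

Since $\mathsf T$ has size $2m$, its remaining $m$ eigenvalues are zero. ∎
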